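# On the Number of Evaluations of a Smoothed Square-Root Penalty Function Needed to Solve a Linear Program Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Dang and Yang smoothed the square-root exact penalty function to first order, for gradient methods, and to second order, for Newton methods. We determine what each order of smoothness is worth on linear programs with real coefficients. An evaluation of order $s$ returns the exact constraint values and the exact derivatives, up to order $s$, of a penalty function at one point. Only evaluations are counted. A method may be randomized, but it takes its evaluations from a countable list, as a digital computer does. For fixed $s$, we prove that $\Theta(\min\{n,m^{1/s}\})$ evaluations are necessary and sufficient to solve a program with $m$ constraints and $n$ variables exactly, with probability at least $1/2$. The upper bound is attained with the two smoothings of Meng, Dang and Yang and their extension to order $s$. The lower bound holds for all separable penalty functions, even if they change from constraint to constraint and from step to step.

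**Keywords:** exact penalty function, smoothing method, linear programming, evaluation complexity, lower bound, randomized algorithm

## 1. Introduction

We study the problem

$$
(\mathrm P):\quad \min f(x)\quad \text{s.t.}\quad g_i(x)=a_i^Tx-b_i\le 0,\quad i\in I=\{1,\dots,m\},
$$

where $x\in R^n$. Let $A$ be the matrix with rows $a_i^T$. A penalty method approaches (P) through functions of the form

$$
f(x)+\sum_{i\in I}\phi_i(g_i(x)). \tag{1}
$$

Examples are the quadratic penalty function, the exact penalty function of Zangwill [2], and the smooth approximations in [3, 4]. Meng, Dang and Yang [1] started from $\phi_i=\rho p$, where $p(t)=\sqrt{\max\{t,0\}}$. They replaced $p$ by a $C^1$ function and then, to allow Newton steps, by a $C^2$ function. They estimated the resulting errors and analysed the outer iteration, leaving the cost of minimization to an inner solver. This raises two questions. How much can be gained from the second derivative, or from further ones? Could another smoothing gain more?

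We answer both questions for linear programs, with cost measured in evaluations. An evaluation of order $s$ returns the derivatives of (1) up to order $s$. It also returns the values $g_i(x)$, which the algorithms of [1] use in their stopping test. Let $N_s(m,n)$ be the least number of evaluations with which a randomized method finds an optimal solution of every solvable linear program with probability at least $1/2$. Put

$$
\kappa_s(m)=\min\left\{k\ge1:\ k\binom{k+s-2}{s-1}>m\right\}. \tag{2}
$$

We prove that, for all positive integers $m,n,s$,

$$
\min\left\{\frac n8,\ \frac{\kappa_s(m)}{64}\right\}\le N_s(m,n)\le \min\{n+1,\ 3\kappa_s(m)+1\}. \tag{3}
$$

Here $\kappa_1(m)=m+1$, $\kappa_2(m)=\lfloor\sqrt m\rfloor+1$, and $\kappa_s(m)\sim((s-1)!\,m)^{1/s}$ for fixed $s$. For $s=1,2$, the upper bound uses precisely the smoothings of [1]. Thus, when $n\ge m$, the second smoothing lowers the count from order $m$ to order $\sqrt m$. No smoothing of the same order improves on either by more than a constant factor.

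The restrictions are as follows. The objective is known, the coefficients and the answers are exact real numbers, and arithmetic is free. The evaluations come from a countable list, such as all rational points and parameters. The upper bound therefore measures the information in the derivatives and does not give a faster solver for an explicitly stored matrix. The lower bound extends to approximate solutions, with a tolerance that depends on the method.

The closest upper bounds come from interior-point methods. Renegar [5] needs order $\sqrt m$ Newton steps, and Lee and Sidford [6] need roughly $\sqrt n$, in both cases multiplied by a factor that grows with the required precision. The bound (3) has no such factor. Fornasier, Vybíral and Daubechies [7] identify sums of ridge functions from Hessians without seeing the values $g_i(x)$. They assume independence of the $a_i$ and use at least $m$ Hessians. Exact linear programming with a separation oracle is studied in [8].

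The lower bounds of Todd and Ye [9] and of Allamigeon et al. [10, 11] restrict the steps or the trajectory of an interior-point method. Lower bounds for general smooth convex functions, such as [12], do not let the method choose how constraints are weighted. For $s=1$, an evaluation amounts to products with $A$ and $A^T$. For such products, Braverman et al. [13] proved a linear lower bound for randomized linear regression, and Diakonikolas and Kornowski [14] obtained nearly tight bounds for packing and covering programs. Our contribution is the range $s\ge2$, where we know of no earlier result giving either side of (3), apart from the trivial bound $n+1$.

Section 2 defines the model and proves the upper bound. Section 3 proves the lower bound. Section 4 contains two examples and some closing remarks.

## 2. A method based on smoothing of order $s$

**Definition 2.1.** A *query* consists of a point $x\in R^n$ and functions $\phi_1,\dots,\phi_m\in C^s(R)$. Its *evaluation of order $s$* returns $g_1(x),\dots,g_m(x)$ and the tensors

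$$
\sum_{i\in I}\phi_i^{(j)}(g_i(x))\,a_i^{\otimes j},\qquad j=1,\dots,s. \tag{4}
$$

Since $f$ is known, this is equivalent to returning the constraint values and the derivatives of (1).

**Definition 2.2.** A *method* has a countable list of queries and a random seed $\omega$. It chooses each query from the list as a function of $\omega$, $f$ and the previous answers. After its last query it returns a point $\hat x\in R^n$, which need not occur in the list. For $f(x)=-c^Tx$, all choices are Borel functions of $\omega$, $c$ and the answers.

The number $N_s(m,n)$ refers to these methods.

For $\epsilon>0$, let $p_{s,\epsilon}(t)=\epsilon^{1/2}p_{s,1}(t/\epsilon)$, where

$$
p_{s,1}(t)=
\begin{cases}
0&\text{if } t\le0,\\
\gamma\, t^{s+1/2}&\text{if } 0\le t\le1,\\
t^{1/2}+\gamma_0+\sum_{l=1}^{s-1}\gamma_l\,t^{1/2-l}&\text{if } t\ge1.
\end{cases}
$$

Exactly one choice of $\gamma,\gamma_0,\dots,\gamma_{s-1}$ makes this function $C^s$. Indeed, the matching conditions at $t=1$ form a linear system whose determinant is, up to sign, the Wronskian of $s+1$ distinct powers of $t$. Since $p_{s,1}-p$ is bounded, $|p_{s,\epsilon}-p|=O(\epsilon^{1/2})$ uniformly in $t$.

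For $s=1$ we get $(\gamma,\gamma_0)=(\frac13,-\frac23)$, and for $s=2$ we get $(\gamma,\gamma_0,\gamma_1)=(\frac1{15},-\frac85,\frac23)$. These are the two functions of [1]. Throughout this section, $\rho,\epsilon>0$ are fixed and every query uses $\phi_i=\rho p_{s,\epsilon}$.

The first lemma is a familiar rank argument, used by Flanders [15] for linear spaces of matrices.

**Lemma 2.1.** *Let the matrix $L(\theta)$ be differentiable in $\theta\in R$, and suppose that $\operatorname{rank}L(\theta)\le\operatorname{rank}L(0)$ for all $\theta$. If $L(0)z=0$, then $L'(0)z$ lies in the range of $L(0)$.*

**Proof:** Let $L(0)z_1,\dots,L(0)z_r$ be a basis of the range. For $\theta\ne0$, the vectors $L(\theta)z_1,\dots,L(\theta)z_r,\theta^{-1}L(\theta)z$ are linearly dependent. So are their limits as $\theta\to0$. □

The next lemma is where the square root matters. It is a function analogue of Besicovitch's theorem on independent radicals [16].

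Fix strictly increasing affine functions $\ell_1,\dots,\ell_q$ on $R$ with distinct zeros. Call $w(\tau)\in R^q$ a *root curve* if $w_i(\tau)=r_i(\tau)\sqrt{\ell_i(\tau)}$ for large $\tau$, where the $r_i$ are nonzero rational functions. A polynomial is *multi-affine* if it has degree at most one in each scalar variable.

**Lemma 2.2.** *Let finitely many pairs $(\Delta,w)$ be given, where $w$ is a root curve and $\Delta$ is a nonzero multi-affine polynomial on $(R^q)^k$. There are integers $\tau_1,\dots,\tau_k$, larger than any prescribed number, such that $\Delta(w(\tau_1),\dots,w(\tau_k))\ne0$ for every pair.*

**Proof:** First let $k=1$, and write

$$
\Delta(w(\tau))=\sum_{S\subseteq\{1,\dots,q\}}c_S\prod_{i\in S}r_i(\tau)\sqrt{\ell_i(\tau)}.
$$

Suppose that this vanishes for all large $\tau$. Analytic continuation around the zero of $\ell_i$ changes the sign of $\sqrt{\ell_i}$ and of no other root. Hence the identity holds for all $2^q$ choices of signs. Multiply each identity by the product of the signs indexed by $S$, and add. This gives $c_S=0$ for every $S$, a contradiction.

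Near infinity, $\Delta(w(\tau))$ is therefore a nonzero meromorphic function of $\tau^{-1/2}$. It follows that it is nonzero for all sufficiently large $\tau$.

For general $k$, regard each $\Delta$ as a polynomial in its last $k-1$ vector arguments, and apply the case $k=1$ to one nonzero coefficient. A large integer $\tau_1$ leaves all the polynomials nonzero. Continue by induction. □

We now prepare the algorithm. It works with coordinatewise products of random vectors in the range of $A$, a device also used in code-based cryptanalysis [17].

Let $k=\kappa_s(m)$, so that $k\ge2$. Evaluations at $0,u_1,\dots,u_k$ give $b$ and the vectors

$$
y_i=(a_i^Tu_1,\dots,a_i^Tu_k)\in R^k,\qquad i\in I.
$$

For nonempty $J\subseteq I$ and $0\le j\le s-1$, let $L_j^J$ be the linear map that sends a form $P$ of degree $j$ in $k$ variables to $(P(y_i))_{i\in J}$. Denote its range by $V_j^J$. Call $(u_1,\dots,u_k)$ *regular* if the following conditions hold.

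- **(R1)** If $a_i\neq0$, then $a_i^Tu_1\ne0$.
- **(R2)** If $a_i,a_l\ne0$ and $(a_i^Tu_1)g_l(u_2)=(a_l^Tu_1)g_i(u_2)$, then $g_l$ is a multiple of $g_i$.
- **(R3)** Every $L_j^J$ has the largest rank that it has for any real $u_1,\dots,u_k$.

The functions $\ell_i(\tau)=g_i(u_2+\tau u_1)$ are now known. Group the indices with $a_i^Tu_1>0$ according to the zero of $\ell_i$, and let $I_+$ contain one index from each group. For $l$ in the group of $i\in I_+$, put $\mu_l=a_l^Tu_1/a_i^Tu_1>0$. Define

$$
w_{j,i}(\tau)=\rho\sum_{l\text{ in the group of }i}\mu_l^{\,j}\,p_{s,\epsilon}^{(j)}(\mu_l\ell_i(\tau)),\qquad 1\le j\le s.
$$

For large $\tau$, this is $\ell_i(\tau)^{1/2-j}$ times a polynomial in $1/\ell_i(\tau)$. The constant term of that polynomial is

$$
\rho\cdot\tfrac12\left(\tfrac12-1\right)\cdots\left(\tfrac12-j+1\right)\sum_l\mu_l^{1/2}\ne0.
$$

Thus $w_j=(w_{j,i})_{i\in I_+}$ is a known root curve.

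Choose $\tau_0$ so that, for $\tau>\tau_0$, every $\ell_i$ of positive slope exceeds $\epsilon$ and every $\ell_i$ of negative slope is negative. In the regular case, $g_l=\mu_lg_i$ within each group. For $\tau>\tau_0$, the evaluation at $u_2+\tau u_1$ then returns

$$
\sum_{i\in I_+}w_{j,i}(\tau)\,a_i^{\otimes j},\qquad j=1,\dots,s. \tag{5}
$$

To every nonempty $J\subseteq I_+$ we attach one requirement on numbers $\tau_1,\dots,\tau_k$. The symbol $\circ$ denotes the coordinatewise product, and vectors are restricted to $J$ where necessary.

*Type 1: some nonzero form of degree at most $s-1$ vanishes at all $y_i$, $i\in J$.* By a fixed rule, select such a form $P$ of least degree $j\ge1$ and an index $r$ with $\partial_rP\ne0$. Put

$$
\sigma=(\partial_rP(y_i))_{i\in J},\qquad S=\{i\in J:\sigma_i\ne0\},\qquad W=\{\nu\in V_j^J:\nu_i=0\text{ for }i\notin S\}.
$$

The set $S$ is nonempty, because $j$ is minimal. We require that the bilinear form

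$$
B(\nu,\nu')=\sum_{i\in S}w_{j+1,i}(\tau_1)\,\frac{\nu_i\nu'_i}{\sigma_i} \tag{6}
$$

be nondegenerate on $W$.

*Type 2: there is no such form.* For $v^1,\dots,v^k\in R^J$, consider the map

$$
(V_{s-1}^J)^k\to R^J,\qquad(\nu^1,\dots,\nu^k)\mapsto\sum_{t=1}^kv^t\circ\nu^t. \tag{7}
$$

We require that its rank at $v^t=w_s(\tau_t)$ be the largest rank that it has for any $v^1,\dots,v^k$.

All these requirements can be met at once. By the Cauchy–Binet formula, the determinant of (6) is multi-affine in the weights $w_{j+1,i}$. It is nonzero when these weights are replaced by $\sigma_i$. Every minor of (7) is also multi-affine, because the variable $v_i^t$ occurs only in row $i$, and linearly. Hence Lemma 2.2 applies. The requirements involve only known data.

**Algorithm R.**

Step 1: *Given $0<\beta<1$, choose an integer $M\ge s^2m2^m/\beta$. Draw $u_1,\dots,u_k$ independently and uniformly from $\{1,\dots,M\}^n$. Evaluate at $0,u_1,\dots,u_k$.*

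Step 2: *In a fixed enumeration, find the first tuple of integers $\tau_1,\dots,\tau_k>\tau_0$ that meets all the requirements. Evaluate at $u_2+\tau_tu_1$ for $t=1,\dots,k$.*

Step 3: *Recover the rows with $a_i^Tu_1>0$ by the elimination described in the proof below.*

Step 4: *Repeat Steps 2 and 3 on the ray $u_2-\tau u_1$, for the rows with $a_i^Tu_1<0$. Set all remaining rows to zero.*

**Theorem 2.1.** *Algorithm R makes at most $3\kappa_s(m)+1$ evaluations of order $s$. For every real $A$ and $b$, it recovers $A$ and $b$ exactly with probability at least $1-\beta$.*

**Proof:** The count is immediate. We first bound the probability that the sample is not regular. By Schwartz's lemma [18], a nonzero polynomial of degree $e$ vanishes at a uniform point of a grid with $M$ values per coordinate with probability at most $e/M$.

Condition (R1) involves at most $m$ nonzero linear polynomials. Condition (R2) involves at most $\binom m2$ quadratics, each of which is nonzero when $g_l$ is not a multiple of $g_i$. Condition (R3) involves at most $(s-1)2^m$ nonzero minors, each of degree at most $(s-1)m$. The total probability of failure is at most

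$$
\frac{m^2+(s-1)^2m2^m}{M}\le\beta.
$$

Assume now that the sample is regular. Let $J\subseteq I_+$ be the set of rows not yet recovered, and suppose that $J\neq\emptyset$. It suffices to recover one more row.

Subtract the known rows from (5), and contract the tensor of order $j+1$ with $j$ of the vectors $u_1,\dots,u_k$, allowing repetitions. By taking linear combinations, we know

$$
\sum_{i\in J}w_{j+1,i}(\tau_t)\,\nu_i\,a_i\qquad\text{for all }\nu\in V_j^J,\quad 0\le j\le s-1,\quad 1\le t\le k. \tag{8}
$$

Suppose that $J$ has type 1. Let $e$ be a coordinate vector of $R^n$, and replace $u_r$ by $u_r+\theta e$ in $L_j^J$. By (R3), Lemma 2.1 applies to the kernel element $P$. It gives

$$
\nu':=\sigma\circ Ae\in V_j^J.
$$

Thus $\nu'\in W$. For every $\nu\in W$, the number

$$
B(\nu,\nu')=\sum_{i\in J}w_{j+1,i}(\tau_1)\,\nu_i\,a_i^Te
$$

is known from (8). Since $B$ is nondegenerate, these numbers determine $\nu'$. We obtain $a_i^Te=\nu_i'/\sigma_i$ for $i\in S$. Doing this for each $e$ recovers all rows in $S$.

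Suppose that $J$ has type 2. Then $\dim V_{s-1}^J=\binom{k+s-2}{s-1}$, so by (2) the domain of (7) has dimension greater than $m$. At $v^t=w_s(\tau_t)$, take a nonzero kernel element $(\nu^1,\dots,\nu^k)$ and indices with $\nu_i^t\ne0$. Apply Lemma 2.1 to the variation of the single entry $v_i^t$. It shows that the $i$th coordinate vector of $R^J$ lies in the range of (7). The corresponding linear combination of the vectors (8), with $j=s-1$, equals $a_i$.

Hence all rows in $I_+$ are recovered. The other rows in their groups are known multiples of them. The opposite ray is treated in the same way, and (R1) accounts for the zero rows. □

Once $A$ and $b$ are known, solving (P) requires no further evaluation, whatever the objective.

## 3. A lower bound for all smoothing methods

A count of unknowns suggests that Theorem 2.1 is optimal for recovering $A$. Solving (P) could be much easier, since at most $n$ constraints determine the optimal value. We show that finding those constraints is already as hard.

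The objective will be a positive combination of randomly chosen rows, with rapidly decreasing coefficients. The method cannot detect a term until it has exposed the rows in all earlier terms. Widely separated scales also underlie [10], and hidden indices that must be found in successive rounds appear in the communication lower bounds of [19].

Fix $k\ge1$, and put

$$
T=4k,\qquad d=8k,\qquad D=\binom{d+s-1}{s-1}.
$$

Assume that

$$
n\ge d,\qquad m\ge64kD. \tag{9}
$$

Padding the data with zeros reduces the problem to $n=d$. We consider the programs

$$
(\mathrm P_{A,c}):\quad\min\,-c^Tx\quad\text{s.t.}\quad a_i^Tx\le1,\quad i\in I.
$$

Their rows lie near the vertices of a classical neighborly polytope [20].

**Lemma 3.1.** *There are open balls $K_1,\dots,K_m\subset R^d$ and a number $R_0$ with the following properties.*

*(a) No affine hyperplane meets more than $d$ of the balls.*

*(b) If $a_i\in K_i$ for all $i$, and $S\subset I$ satisfies $1\le|S|\le T$, then some feasible point $x$ has $\|x\|\le R_0$ and $a_i^Tx=1$ for all $i\in S$.*

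**Proof:** Take the centers $\bar a(\theta_i)$, for distinct $\theta_i\in[0,2\pi)$, where

$$
\bar a(\theta)=(\cos\theta,\sin\theta,\dots,\cos T\theta,\sin T\theta).
$$

A nonzero trigonometric polynomial of degree at most $T$ has at most $d$ zeros in a period. Hence any $d+1$ centers are affinely independent. This persists under small perturbations and gives (a).

Divide $\prod_{i\in S}(1-\cos(\theta-\theta_i))$ by its positive mean. The result has the form $1-\bar a(\theta)^Tx_S$. It vanishes at $\theta_i$ for $i\in S$ and is positive at the other $\theta_i$. The centers indexed by $S$ are affinely independent and lie on a hyperplane that misses the origin, so they are linearly independent.

For small balls, the equations $a_i^Tx=1$, $i\in S$, therefore have a solution near $x_S$, and the other inequalities remain strict there. There are finitely many sets $S$, so (b) follows. □

By (b), if $c$ is a positive combination of at most $T$ rows, then $(\mathrm P_{A,c})$ has an optimal solution. Moreover, all those rows are active at every optimal solution.

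**Definition 3.1.** Let $Q$ be a sequence of $t\le k$ queries $(x_r,\phi_{r,1},\dots,\phi_{r,m})$. Let $\psi_i\in R^{tD}$ have the entries

$$
\phi_{r,i}^{(j)}(g_i(x_r))\,P(a_i),
$$

where $1\le r\le t$, $1\le j\le s$, and $P$ runs over the monomials of degree $j-1$. The index $i$ is *exposed* if $\psi_i$ is not in the span of the other $\psi_l$. Write $\operatorname{Ex}(Q,A)$ for the set of exposed indices.

The empty sequence exposes nothing. The vectors $\psi_i$ with exposed indices are linearly independent, so

$$
|\operatorname{Ex}(Q,A)|\le kD\le m/64. \tag{10}
$$

Choose the following variables independently:

- $a_i$ uniformly in $K_i$, for $i\in I$;
- $\xi_l$ uniformly in $(1,2)$, for $1\le l\le T$;
- $\pi_l$ uniformly in $I$, for $k<l\le T$.

For $l\le k$, put $\pi_l=l$ and $\eta_l=1$. Positive constants $\eta_{k+1},\dots,\eta_T$ will be chosen later. For $k\le j\le T$, define

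$$
c^j=\sum_{l=1}^j\eta_l\xi_la_{\pi_l},\qquad S_j=\{\pi_1,\dots,\pi_j\}.
$$

**Lemma 3.2.** *Fix $k\le j<T$, the indices $\pi_l$, the constants $\eta_1,\dots,\eta_j$, and a sequence $Q$ of at most $k$ queries. Let $\Psi(A)$ be the list of answers to $Q$, and put*

$$
\Theta_\eta(A,\xi)=\big(c^j+\eta\,\xi_{j+1}a_{\pi_{j+1}},\ \Psi(A)\big).
$$

*For every Borel function $h$ with values in a countable discrete set,*

$$
\lim_{\eta\downarrow0}\Pr\big[\,S_j\not\subseteq\operatorname{Ex}(Q,A)\ \text{ and }\ h(\Theta_\eta)\ne h(\Theta_0)\,\big]=0.
$$

**Proof:** Let $U$ be the span of the points in $Q$. Write $a_i=y_i+z_i$ with $y_i\in U$ and $z_i\in U^\perp$, and put $Y=(y_i)$ and $Z=(z_i)$. By Fubini's theorem and dominated convergence, it suffices to prove the assertion for almost every fixed $Y$, using Lebesgue measure in $(Z,\xi)$. Since $\dim U\le k$, we may assume that $y_1,\dots,y_k$ span $U$.

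With $Y$ fixed, all the values $g_i(x_r)$ are fixed, and so are the scalar coefficients in (4). Thus $\Psi$ is a polynomial map of $Z$. Its rank is constant on an open set of full measure.

Take $Z$ in this open set, and suppose that some $i\in S_j$ is not exposed. There is then $\alpha\in R^m$ with $\alpha_i=1$ and $\sum_l\alpha_l\psi_l=0$. For $e\in U^\perp$, consider the direction

$$
\dot z_l=\alpha_le,\qquad l\in I.
$$

In this direction, the derivative of each entry of (4) is a linear combination of entries of $\sum_l\alpha_l\psi_l$. Hence the derivative of $\Psi$ is zero. The derivative of $c^j$ is

$$
\Big(\sum_{l=1}^j\eta_l\xi_l\alpha_{\pi_l}\Big)e,
$$

and the scalar factor is nonzero for almost every $\xi$.

Variations of $\xi_1,\dots,\xi_k$ also leave $\Psi$ unchanged. They move $c^j$ in the directions $a_1,\dots,a_k$, which together with $U^\perp$ span $R^d$. We have shown that, at almost every $(Z,\xi)$ with $S_j\not\subseteq\operatorname{Ex}(Q,A)$, the differential of $c^j$ maps the kernel of the differential of $\Psi$ onto $R^d$.

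Fix such a point. By the constant rank theorem, $\Psi$ is locally a submersion onto a manifold $\mathcal M$. The preceding paragraph shows that $\Theta_0$ is locally a submersion into $R^d\times\mathcal M$. Choose further coordinates $\zeta$ so that $(\Theta_0,\zeta)$ is a local diffeomorphism. The maps $\Theta_\eta$ take values in the same manifold $R^d\times\mathcal M$. On a sufficiently small ball $O$ and for small $\eta$, we can therefore define

$$
\Gamma_\eta=(\Theta_0,\zeta)^{-1}\circ(\Theta_\eta,\zeta).
$$

Then $\Theta_\eta=\Theta_0\circ\Gamma_\eta$, and $\Gamma_\eta$ tends to the identity in $C^1(\overline O)$. In particular, for small $\eta$ it is injective on $O$, with Jacobian at least $1/2$.

Put $H=h\circ\Theta_0$, and let $\beta>0$. By Lusin's theorem, a ball slightly larger than $O$ contains a compact set $C$, whose complement in that ball has measure less than $\beta$, on which $H$ is continuous. Since $H$ has discrete values, it agrees at any two sufficiently close points of $C$. For small $\eta$, it follows that $H(\Gamma_\eta v)=H(v)$ for $v\in O$, unless $v\notin C$ or $\Gamma_\eta v\notin C$. These exceptions have measure at most $3\beta$.

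This proves the assertion on $O$. Countably many such balls cover the set in question up to a null set, and that set has finite measure. The lemma follows. □

Call $x$ a *$\delta$-solution* of (P) if $g_i(x)\le\delta$ for all $i$ and $f(x)$ exceeds the optimal value by at most $\delta$.

**Theorem 3.1.** *Assume (9). For every method that makes at most $k$ evaluations of order $s$, there are a solvable linear program and a number $\delta>0$ such that, with probability greater than $1/2$, neither the output nor any evaluated point is a $\delta$-solution.*

**Proof:** We may assume that the method makes exactly $k$ evaluations. Its seed is independent of the random data above.

Let *run $j$* be its execution on $(\mathrm P_{A,c^j})$. All runs use the same $A$ and the same seed. Denote the first $t$ queries of run $j$ by $Q_t^j$, and its output by $\hat x^j$. Put

$$
\hat S_j=\{i\in I:\ a^T\hat x^j=1\text{ for some }a\in K_i\}.
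$$

By Lemma 3.1(a), $|\hat S_j|\le d\le m/8$. If $\hat x^j$ is optimal, then $S_j\subseteq\hat S_j$. Define

$$
t_j=\max\{t\in\{0,\dots,k\}:\ S_j\not\subseteq\operatorname{Ex}(Q_t^j,A)\}.
$$

Let $\mathcal E_j$ be the event that runs $j$ and $j+1$ agree in their first $\min\{t_j+1,k\}$ queries and, if $t_j=k$, also satisfy $\hat S_{j+1}=\hat S_j$. We claim that, for fixed $\eta_1,\dots,\eta_j$,

$$
\Pr[\mathcal E_j]\to1\qquad\text{as }\eta_{j+1}\downarrow0. \tag{11}
$$

To prove this, fix the seed, the indices $\pi_l$, and a sequence $Q$ of $t\le k$ queries from the method's list. Define a function $h$ of an objective vector and a list of answers to $Q$ as follows. If the method would not ask the sequence $Q$ on these inputs, let $h$ take a special value. Otherwise, let $h$ be the next query when $t<k$, and the set $\hat S$ determined by the output when $t=k$.

This function is Borel and has countably many values. On the event $Q_{t_j}^j=Q$, we have $S_j\not\subseteq\operatorname{Ex}(Q,A)$, and the equality $h(\Theta_{\eta_{j+1}})=h(\Theta_0)$ implies $\mathcal E_j$. By Lemma 3.2,

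$$
\Pr[\,Q_{t_j}^j=Q\text{ and }\mathcal E_j\text{ fails}\,]\to0.
$$

The events $Q_{t_j}^j=Q$ form a countable partition that does not depend on $\eta_{j+1}$. Sum over $Q$, and then average over the seed and the indices. Dominated convergence gives (11).

Now choose $\eta_{k+1},\dots,\eta_T$ successively so that

$$
\Pr[\mathcal E_j]\ge1-\frac1{100k},\qquad k\le j<T.
$$

Let $\mathcal F_j$ be the event that $t_j<k$ and $\pi_{j+1}\notin\operatorname{Ex}(Q_{t_j+1}^j,A)$. The index $\pi_{j+1}$ is independent of $A$ and run $j$ jointly. Thus (10) gives

$$
\Pr[\mathcal F_j]\ge\frac{63}{64}\Pr[t_j<k].
$$

On $\mathcal E_j$ we have $t_{j+1}\ge t_j+1_{\mathcal F_j}$, because $S_{j+1}=S_j\cup\{\pi_{j+1}\}$. In all cases $t_{j+1}\ge0$ and $t_j+1_{\mathcal F_j}\le k$. Therefore

$$
\mathbb E\,t_{j+1}\ge\mathbb E\,t_j+\frac{63}{64}\Pr[t_j<k]-\frac1{100}.
$$

Add these $3k$ inequalities and use $0\le t_j\le k$. For some $j$ with $k\le j<T$, we obtain

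$$
\Pr[t_j<k]\le\frac{64}{63}\left(\frac13+\frac1{100}\right)<0.35.
$$

For this $j$, the output of run $j+1$ can be optimal only if $t_j<k$, or $\mathcal E_j$ fails, or $\pi_{j+1}\in\hat S_j$. The last event has probability at most $1/8$, by independence. Hence

$$
\Pr[\hat x^{j+1}\text{ is optimal}]\le0.35+0.01+0.125<\tfrac12.
$$

Almost surely, no point in the countable list satisfies $a_1^Tx=1$, so no evaluated point is optimal.

By averaging, there is a fixed solvable program on which the output or an evaluated point is optimal with probability less than $1/2$. As $\delta\downarrow0$, the event that one of these $k+1$ points is a $\delta$-solution decreases to the event that one of them is optimal. A sufficiently small $\delta$ completes the proof. □

**Remark.** The output enters the argument only through a list of at most $m/8$ indices. Thus the same bound holds for merely listing $m/8$ constraints that include all those active on the whole optimal face. Also, the coefficients in (4) need only be Borel functions of $g_i(x)$. Generalized derivatives of nonsmooth penalty functions are therefore covered.

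**Theorem 3.2.** *For the methods of Definition 2.2, the bounds (3) hold for all positive integers $m,n,s$. The upper bound is attained using only $\phi_i=\rho p_{s,\epsilon}$, for any fixed $\rho,\epsilon>0$.*

**Proof:** The constraint values at the origin and the $n$ coordinate vectors determine $A$ and $b$. Together with Theorem 2.1, this proves the upper bound.

Let $k=\lfloor\min\{n/8,(\kappa_s(m)-1)/64\}\rfloor$. If $k\ge1$, then $64k<\kappa_s(m)$, and (2) gives

$$
m\ge64k\binom{64k+s-2}{s-1}\ge64k\binom{8k+s-1}{s-1}.
$$

Hence (9) holds, and Theorem 3.1 gives $N_s(m,n)\ge k+1$. This inequality also holds for $k=0$. Indeed, without evaluations a method cannot maximize $x_1$ subject to $x_1\le b$ with probability $1/2$ for three different values of $b$. Finally, $k+1\ge\min\{n/8,\kappa_s(m)/64\}$. □

## 4. Examples and concluding remarks

The first example shows that the lower bound survives the hypotheses of convexity, coercivity and exactness used in [1].

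**Example 4.1.** For the programs of Section 3, write $c=\sum_l\lambda_la_{\pi_l}$, and replace the objective by

$$
f(x)=-c^Tx+\max\{\|x\|^2-R_0^2,0\}^{s+1}.
$$

This function is convex, coercive and $C^s$. By Lemma 3.1(b), the optimal value $f^*$ is unchanged. Every $\delta$-solution is therefore a $\delta$-solution of $(\mathrm P_{A,c})$, and Theorem 3.1 applies to these problems too.

Put $\Lambda=\sum_l\lambda_l$ and $\Delta=f^*-\min_{R^n}f$. Then

$$
f^*-f(x)\le\min\Big\{\Delta,\ \Lambda\sum_{i\in I}\max\{g_i(x),0\}\Big\}\le\sqrt{\Lambda\Delta}\,\sum_{i\in I}p(g_i(x)).
$$

Thus the square-root penalty function is exact for $\rho>\sqrt{\Lambda\Delta}$.

The second example shows that Theorem 2.1 needs randomization. It is a direct use of the resisting oracle of Nemirovski and Yudin [21].

**Example 4.2.** Let $n\ge2m$, and fix the objective. Consider a deterministic method whose functions $\phi_i$ vanish on $(-\infty,0]$. Suppose that it makes $m-1$ evaluations of any order, at $x_1,\dots,x_{m-1}$, and returns $x_m$. Define

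$$
g_1(x)=m-e_1^Tx,\qquad g_i(x)=(e_{i-1}-e_i)^Tx-1\quad(2\le i\le m).
$$

Here $e_t$ is a unit vector chosen after $x_t$ is known, orthogonal to $x_1,\dots,x_t$ and to $e_1,\dots,e_{t-1}$. The construction is consistent: $g_i(x_t)=-1$ for $i>t$, so the answer at $x_t$ depends only on $e_1,\dots,e_t$.

The point $\sum_i(m-i+1)e_i$ is feasible, but $\sum_ig_i(x_m)=1$. Hence the output violates some constraint by at least $1/m$. In particular, for tolerances below $1/m$, Algorithms I and II of [1] with any deterministic inner solver need at least $m$ evaluations in the worst case.

For exact solution with $n\ge2m$, the two smoothings of [1] thus compare as follows. With the first, the optimal number of evaluations has order $m$. With the second it has order $\sqrt m$, and reaching that order requires randomization. To lower either exponent, a method in our model must use derivatives of higher order. Changing the smoothing formula or the penalty parameters does not suffice.

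Two questions remain open here. We have not proved the lower bound for methods that choose their queries from an uncountable set. Nor have we obtained a tolerance in Theorem 3.1 that depends only on $m$ and $s$. For approximate solution, the theorem therefore covers methods that use the tolerance only in their stopping test, as the outer iterations of [1] do, but not methods whose queries are tuned to it.

## References

1. Z. Meng, C. Dang, and X. Yang, "On the smoothing of the square-root exact penalty function for inequality constrained optimization," Computational Optimization and Applications, vol. 35, pp. 375–398, 2006.
2. W.I. Zangwill, "Non-linear programming via penalty functions," Management Science, vol. 13, pp. 344–358, 1967.
3. M.C. Pinar and S.A. Zenios, "On smoothing exact penalty functions for convex constrained optimization," SIAM Journal on Optimization, vol. 4, pp. 486–511, 1994.
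4. C. Chen and O.L. Mangasarian, "Smoothing methods for convex inequalities and linear complementarity problems," Mathematical Programming, vol. 71, pp. 51–69, 1995.
5. J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," Mathematical Programming, vol. 40, pp. 59–93, 1988.
6. Y.T. Lee and A. Sidford, "Solving linear programs with Sqrt(rank) linear system solves," arXiv:1910.08033, 2019.
7. M. Fornasier, J. Vybíral, and I. Daubechies, "Robust and resource efficient identification of shallow neural networks by fewest samples," Information and Inference, vol. 10, pp. 625–695, 2021.
8. D. Dadush, L.A. Végh, and G. Zambelli, "On finding exact solutions of linear programs in the oracle model," arXiv:2606.11820, 2026.
9. M.J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," Annals of Operations Research, vol. 62, pp. 233–252, 1996.
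10. X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," SIAM Journal on Applied Algebra and Geometry, vol. 2, pp. 140–178, 2018.
11. X. Allamigeon, S. Gaubert, and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," arXiv:2201.02186, 2022.
12. Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," Mathematical Programming, vol. 178, pp. 327–360, 2019.
13. M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in Proceedings of the Conference on Learning Theory, 2020.
14. J. Diakonikolas and G. Kornowski, "Nearly-tight oracle complexity of packing and covering linear programs," arXiv:2611.30805, 2026.
15. H. Flanders, "On spaces of linear transformations with bounded rank," Journal of the London Mathematical Society, vol. 37, pp. 10–16, 1962.
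16. A.S. Besicovitch, "On the linear independence of fractional powers of integers," Journal of the London Mathematical Society, vol. 15, pp. 3–6, 1940.
17. C. Wieschebrink, "Cryptanalysis of the Niederreiter public key scheme based on GRS subcodes," in Post-Quantum Cryptography, Springer, 2010.
18. J.T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," Journal of the ACM, vol. 27, pp. 701–717, 1980.
19. S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in Proceedings of the ACM Symposium on Principles of Database Systems, 2019.
20. D. Gale, "Neighborly and cyclic polytopes," Proceedings of Symposia in Pure Mathematics, vol. 7, pp. 225–232, 1963.
21. A.S. Nemirovski and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
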